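# Classification and matricial approximation of tracial planar holonomy fields without jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar holonomy fields with values in the unitary group of an arbitrary tracial von Neumann algebra. We assume braid invariance, factorisation of the trace over disjoint regions, and absence of jumps. No structure group and no rule for mixed moments is prescribed. We prove that such a field is, up to a scalar drift, an at most countable tensor product of Yang–Mills fields of compact groups and rescaled master fields. Up to the drift, its Wilson loops are therefore limits of those of matrix models. The proof classifies the positive multiplicative weight systems of at most exponential growth on chord diagrams.

**Contents.** 1. Introduction. 2. Holonomy fields on the plane. 3. Chord diagrams and positive weight systems. 4. The Lie algebra of a positive weight system. 5. The Jordan algebra of a simple system. 6. Classification of holonomy fields.

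## 1. Introduction

A gauge field on the plane assigns a unitary holonomy to each loop, with a distribution that depends only on topology and areas. Two families of examples are well known. The Yang–Mills field of a compact group is built from Brownian motion on the group, and disjoint regions have independent holonomies. Its limit for $U(N)$ as $N\to\infty$ is the master field [1, 15], in which disjoint regions are free.

Each family has been enlarged and classified under its own notion of independence, by Gabriel [8] for compact groups and by Cébron, Dahlqvist and Gabriel [5] under freeness. Gilliers [9] then replaced the structure group by a Zhang algebra and allowed a general categorical independence. In [10] he approximated his examples by blocks of Brownian matrices. This raises the question of whether non-commutative probability contains planar gauge theories that no matrix model reaches. For Wilson loops of tracial fields without jumps, we show that it does not.

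**Theorem 1.** *A tracial planar holonomy field that is braid invariant, factorises and has no jumps (Definition 4) is, up to a scalar drift, an at most countable tensor product of Yang–Mills fields and rescaled master fields. Up to the drift, it is a limit in distribution of Yang–Mills fields.*

The precise statement is Theorem 16. Factorisation prescribes $\tau(vw)$ for loops in disjoint regions and says nothing about $\tau(vwv'w')$. The rule for mixed moments is thus a conclusion, whereas the classification of universal independences [19] assumes that a universal rule exists. The shape of the answer recalls Thoma's theorem [20]. One consequence is that a single loop can force freeness.

**Theorem 2.** *Suppose that in such a field, for one area $t<4$, a simple loop has the distribution of free unitary Brownian motion at time $t$. Then the field is the master field, up to a drift.*

The characterisation of the master field in [5], by contrast, is among fields already assumed to be free. Both theorems come from a classification of functions on chord diagrams, which also gives the following.

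**Theorem 3.** *A multiplicative weight system that is positive and has at most exponential growth (Definition 7) is a pointwise limit of normalised weight systems of irreducible unitary representations of compact Lie algebras.*

Vogel [21] showed that semisimple Lie algebras do not account for all weight systems. Schrijver [18] characterised those of finite-dimensional representations, on multiloop diagrams, by a rank condition. Positivity was studied for horizontal diagrams in [7]. We assume no bound on dimension or rank.

The method is as follows. Infinitesimal loops form a generalised Brownian motion in the sense of [4, 11], and braid invariance becomes the four-term relation. We split the Lie algebra generated by this motion into simple components. In each component we find an $\mathfrak{sl}_2$-triple whose top weight space carries a Jordan operator algebra. If that algebra has a continuous part, crossed diagrams vanish and the component is a tensor power of a semicircular system. Otherwise the component consists of Gaussian matrices.

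Passing from a graded Lie algebra to a Jordan algebra is an idea of Tits, Kantor and Koecher, used for classification by Zelmanov [22]. The elements of Lemma 17 imitate Kostrikin's sandwiches.

### 1.1. Outline

Section 2 defines the fields and estimates small loops. Section 3 attaches a weight system to a field. Section 4 reduces the problem to simple systems, and Section 5 constructs the Jordan algebra. Section 6 treats the two cases and proves the theorems.

## 2. Holonomy fields on the plane

### 2.1. Definition and examples

Traces on von Neumann algebras are faithful and normal. We write $\|\cdot\|$ for the operator norm and $L^{\infty-}=\bigcap_{p<\infty}L^p$.

The loops drawn on a planar graph form a free group, with a basis made of one lasso around each bounded face. Changing the tails of the lassos acts by braids. As in [5, 8, 9], a field is built from the joint distributions of these lassos, and we take those distributions as the definition.

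**Definition 4.** A *field* $\Phi$ assigns to each sequence of positive areas $t=(t_1,\dots,t_n)$ the joint distribution $\Phi_t$ of unitaries $U_1,\dots,U_n$ in a tracial von Neumann algebra, subject to four conditions.

- **(H1) Consistency.** Deleting $U_i$ corresponds to deleting $t_i$. Replacing $U_i,U_{i+1}$ by $U_iU_{i+1}$ corresponds to replacing $t_i,t_{i+1}$ by their sum.
- **(H2) Braid invariance.** Replacing $(U_i,U_{i+1})$ by $(U_iU_{i+1}U_i^*,U_i)$ corresponds to exchanging $t_i$ and $t_{i+1}$.
- **(H3) Factorisation.** If $v$ is a word in $U_1^{\pm1},\dots,U_i^{\pm1}$ and $w$ is a word in the remaining unitaries, then $\tau(vw)=\tau(v)\tau(w)$.
- **(H4) No jumps.** The unitary $U$ of area $t$ satisfies $\|U-1\|_4^4=o(t)$ as $t\to0$.

We regard $\Phi_t$ as a function on the free group. The axioms give $\tau(U)=e^{(i\theta-\sigma^2/2)t}$, and we call $\theta$ the *drift* and $\sigma^2$ the *variance*. Multiplying $U_i$ by $e^{-i\theta t_i}$ preserves the axioms, so **we assume from now on that $\theta=0$**. Then $\|U-1\|_2^2\le\sigma^2t$.

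There are two basic examples.

1. Let $\mathfrak k\subset\mathfrak u(N)$ be a Lie algebra acting irreducibly on $\mathbb C^N$, with an invariant scalar product. Its *Yang–Mills field* consists of independent Brownian motions on the corresponding compact group, taken at times $t_i$, with the trace $\mathbb E\circ\mathrm{tr}$. The case $N=1$ is allowed.
2. The *master field* of variance $\sigma^2$ consists of free copies of free unitary Brownian motion, taken at times $\sigma^2t_i$.

The pointwise product of two fields is a field, realised by the unitaries $U_i\otimes U_i'$.

### 2.2. Small loops

**Lemma 5.** *Let $b\mapsto b^{(j)}$, $j\ge1$, be trace-preserving embeddings of one tracial von Neumann algebra into another. Assume that their joint distribution is invariant under increasing relabellings, and that $\tau(a^{(1)}b^{(2)})=\tau(a)\tau(b)$. In a product where each index occurs at least twice, call a factor* outer *if it is the first or the last one with its index. Then*
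$$\big|\tau\big(b_1^{(j_1)}\cdots b_r^{(j_r)}\big)\big|\le\prod_{k\text{ outer}}\|b_k\|_2\prod_{k\text{ not outer}}\|b_k\|.$$

*Proof.* Let the indices be $1,\dots,m$. We may replace the index $i$ by any member of the $i$-th of $m$ consecutive blocks of $n$ integers. We average over these $n^m$ choices.

Over a block, the means of $(bb^*)^{(j)}$ and $(b^*b)^{(j)}$ tend to $\|b\|_2^2$ in $L^2$. To the left of each first factor, insert the spectral projection $p$ of the first mean for $[0,\|b\|_2^2+\eta]$. Do the same to the right of each last factor with the second mean. Since $\tau(p)\to1$, the average changes by $o(1)$.

The new average is the trace of a product of rectangular operator matrices. A first factor gives the row $n^{-1/2}(pb^{(j)})_j$, a last factor gives a column, and any other factor gives a diagonal matrix. Each is amplified by the identity on the other indices open at its position. Multiply their norms, then let $n\to\infty$ and $\eta\to0$. ∎

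**Lemma 6.** *Let $U_1,U_2,\dots$ have area $\varepsilon$. Consider a product of letters $U_j^{\pm1}-1$ with $m$ distinct indices, each occurring at most $\ell$ times.*

1. *In its trace, a letter whose index occurs once can be replaced by the scalar $e^{-\sigma^2\varepsilon/2}-1$.*
2. *Its trace has modulus at most $(2^\ell\sigma^2\varepsilon)^m$.*
3. *Its trace is $o(\varepsilon^m)$ if some index occurs at least three times.*

*Proof.* Put $v=U_1\cdots U_{j-1}$. By (H2), the sequence formed by $vU_jv^*$ followed by the other $U_i$ has the original distribution. Now (H3) gives $\tau(U_j^{\pm1}w)=\tau(U_j)\tau(w)$ for every word $w$ in the other unitaries. This proves (1), and (2) follows from Lemma 5.

For (3), let $b$ be a letter with the repeated index, and write $b=b'+b''$ with $b'=b\,1_{|b|\le\eta}$. For $b'$, rotate the word so that this letter is not outer, which gives $O(\eta\varepsilon^m)$. For $b''$, rotate it to the first place and use $\|b''\|_2\le\eta^{-1}\|b\|_4^2=o(\sqrt\varepsilon)$. ∎

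## 3. Chord diagrams and positive weight systems

A *chord diagram* of degree $m$ is a pairing of $\{1,\dots,2m\}$. We write it as a word in which every letter occurs twice. A function $\mathbf w$ on chord diagrams defines a functional on polynomials in self-adjoint variables $X_i$ by the Wick formula
$$\tau(X_{i_1}\cdots X_{i_r})=\sum_\pi\mathbf w(\pi),\tag{1}$$
where $\pi$ runs over the pairings that only pair equal indices.

**Definition 7.** We call $\mathbf w$ a *positive weight system* if the following hold.

- **(W1)** The functional $\tau$ is a tracial state.
- **(W2)** The function $\mathbf w$ is multiplicative under concatenation, and $|\mathbf w(\pi)|\le C^m$ in degree $m$ for some constant $C$.
- **(W3)** The four-term relation $\mathbf w(A\,x\,[A,B]\,y\,B\,z)+\mathbf w(A\,x\,B\,y\,[A,B]\,z)=0$ holds for all words $x,y,z$ in the other letters.

If $X'$ and $X''$ realise $\mathbf w'$ and $\mathbf w''$, we write $\mathbf w'*\mathbf w''$ for the system realised by $X'\otimes1+1\otimes X''$.

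**Proposition 8.** *Let $\Phi$ be a field, let the $U_j$ have area $\varepsilon$, and put $S_j=(U_j-U_j^*)/2i$. Along a subsequence of $\varepsilon=2^{-k}$, the limits*
$$\mathbf w(j_1\cdots j_{2m})=\lim\varepsilon^{-m}\tau(S_{j_1}\cdots S_{j_{2m}})$$
*exist and form a positive weight system. If systems obtained in this way from fields $\Phi^n$ converge pointwise to one obtained from $\Phi$, then $\Phi^n\to\Phi$ pointwise.*

*Proof.* Lemma 6 and a diagonal extraction give the limits. By (H2), we may replace $(S_i,S_{i+1})$ by $(U_iS_{i+1}U_i^*,S_i)$. Each additional letter $U_i^{\pm1}-1$ makes the index $i$ occur at least three times. Hence the limit does not depend on the labelling of the chords.

By Lemma 6, sums of the $S_j$ over disjoint blocks of length $1/\varepsilon$ converge in moments to (1). This gives (W1). Condition (W2) follows from (H3) and Lemma 6.

For (W3), let $x,y,z$ be words in which $S_3,\dots,S_m$ each occur twice in total. By (H2) and Lemma 6(1),
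$$\tau\big(S_1\,x\,(U_1S_2U_1^*)\,y\,(U_1S_2U_1^*)\,z\big)=0.$$
Expand using
$$U^{\pm1}-1=\pm iS-\tfrac12(U^{-1}-1)(U-1).\tag{2}$$
The terms of order $\varepsilon^m$ give the four-term relation.

Now let $v$ be a word of length $\ell$, and let the areas $t_i$ be dyadic with sum $|t|$. Split each $U_i$ into unitaries of area $\varepsilon$, and expand $v$ in the letters of Lemma 6. The terms with $m$ distinct indices have total modulus at most
$$\binom{|t|/\varepsilon}{m}(4^\ell\sigma^2\varepsilon)^m\le\frac{(4^\ell\sigma^2|t|)^m}{m!}.\tag{3}$$
The words that arise from a given set of indices depend only on how many of these indices come from each $U_i$. By Lemma 6 and (2), the sum of the terms with $m$ indices therefore converges to a polynomial $F_m(v,t;\mathbf w)$ in finitely many values of $\mathbf w$. This polynomial is the same for all fields.

Thus $\Phi_t(v)=\sum_mF_m(v,t;\mathbf w)$, and dominated convergence proves the last assertion for dyadic areas. It extends to all areas because $|\Phi_t(v)-\Phi_{t'}(v)|\le\ell\sigma\sum_i|t_i-t_i'|^{1/2}$. ∎

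In the examples, $U=1+i\sqrt\varepsilon X+O(\varepsilon)$ in every $L^p$ with $p<\infty$. A Yang–Mills field thus gives the system $\mathbf w_{\mathfrak k}$ of independent Gaussian matrices in $i\mathfrak k$, which is the normalised Lie algebra weight system. A master field gives the *semicircular* system, equal to $\sigma^{2m}$ on non-crossing diagrams and to zero on the others. Finite products of these fields give $*$-products.

## 4. The Lie algebra of a positive weight system

### 4.1. Supports and partial conjugations

Fix a positive weight system, and put $\sigma^2=\mathbf w(AA)$. We index the variables by an **uncountable** set $\Lambda\supset\mathbb N$. Put $H=\ell^2_{\mathbb R}(\Lambda)$ and $X(\xi)=\sum\xi_iX_i$.

By (W2), $\|X(\xi)\|_p\le C'\sqrt p\,\|\xi\|$, so polynomials are analytic vectors in the GNS representation. The $e^{iX(\xi)}$ therefore generate a tracial von Neumann algebra $\mathcal M$, polynomials are dense in $L^2(\mathcal M)$, and moments determine joint distributions. The orthogonal group $O(H)$ acts by trace-preserving automorphisms.

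An element is *supported* in a countable set $I$ if it is fixed by all orthogonal maps that fix $\ell^2(I)$ pointwise. Every element of $L^2$ has such a support. Permuting indices shows that an element supported in $I$ is a limit of polynomials avoiding any given countable set disjoint from $I$. Hence (W2) gives
$$\tau(xy)=\tau(x)\tau(y)\quad\text{when $x$ and $y$ have disjoint supports.}\tag{4}$$
An index is *fresh* if it lies outside the supports of the other elements under discussion. Since $\Lambda$ is uncountable, fresh indices always exist.

Let $G$ be the $L^2$-closed group generated by the $e^{iX(\xi)}$. Let $\mathcal L\subset L^2(\mathcal M)$ be the closed span of the $gX_ig^*$, $g\in G$. Trotter's formula and the bound $\|e^{ix}-e^{iy}\|_2\le\|x-y\|_2$ show that $e^{ix}\in G$ for every self-adjoint $x\in\mathcal L$. Differentiating, we find that $\mathcal L\cap L^{\infty-}$ and
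$$\mathfrak g=\mathcal L\cap\mathcal M$$
are Lie algebras. Lie polynomials in the $X_i$ are dense in $\mathcal L$, because the exponential series of $\operatorname{ad}X(\xi)$ converges on them.

**Lemma 9.** *Let $g\in G$ be supported in $I$. There is a trace-preserving automorphism of $\mathcal M$ that fixes the elements supported in $I$ and conjugates by $g$ those supported outside $I$.*

*Proof.* Let $I'\subset\Lambda$ and $\xi\in\ell^2(I')$. Define a derivation by $DX_j=0$ for $j\in I'$ and $DX_j=i[X(\xi),X_j]$ otherwise. In the Wick expansion of $\tau\circ D$, the contributions of the two ends of each chord cancel by (W3). So $\tau\circ D=0$.

By analyticity in $s$, conjugating the $X_j$ with $j\notin I'$ by $e^{isX(\xi)}$ preserves all moments, and hence defines an automorphism. This passes to products and limits of such unitaries.

Now take finitely many elements supported in $I$, and finitely many indices outside $I$. After permuting indices, these elements and $g$ can be approximated using a set $I'$ that avoids the chosen indices. The required substitution therefore preserves joint distributions. Its inverse is given by $g^{-1}$. ∎

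We mostly use the lemma in the following form. Suppose that the letters of a word form two groups with disjoint supports, and that $g$ is supported away from one of the groups. Then conjugating all letters of either group by $g$ does not change the trace.

### 4.2. The Casimir operator and simple components

Define $\Theta$ by $\tau(\Theta(x)y)=\tau(X_0xX_0y)$, where $0$ is fresh. By (4), $\Theta$ has norm at most $\sigma^2$ on $L^2$. It preserves positivity and $\Theta(1)=\sigma^2$, so it preserves $\mathcal M$. Put $\Delta=2\sigma^2-2\Theta$.

For $x\in L^{\infty-}$ and any sequence of distinct fresh indices $j$, we have
$$X_jxX_j\rightharpoonup\Theta(x),\qquad[X_j,[X_j,x]]\rightharpoonup\Delta x,\qquad\langle\Delta x,x\rangle=\|[X_j,x]\|_2^2,\tag{5}$$
where $\rightharpoonup$ denotes weak convergence in $L^2$. Thus $\Delta$ is positive and preserves $\mathcal L$. It commutes with $O(H)$, and with $\operatorname{Ad}G$ by Lemma 9.

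An *ideal* is a closed subspace of $\mathcal L$ that is stable under the adjoint, $\operatorname{Ad}G$ and $O(H)$. The system is *simple* if $\Delta|_{\mathcal L}\ne0$ and the only ideals are $0$ and $\mathcal L$. In that case $\Delta$ acts on $\mathcal L$ as a constant $\kappa>0$.

**Proposition 10.** *Every positive weight system is a finite or pointwise convergent product $\mathbf w_0*\mathbf w_1*\mathbf w_2*\cdots$. Here $\mathbf w_0$ is the system of scalar Gaussian variables, possibly of variance zero, and the other factors are simple.*

*Proof.* Let $P$ be the projection onto an ideal $\mathcal I$, and put $X'=PX$ and $X''=X-X'$.

We first show that $X'$ has moments. Let $b_j$ be a symmetric truncation of $X'_j$; it is centred because $-1\in O(H)$. The sum $n^{-1/2}\sum_{j=1}^nX_j'$ has the law of $X'_1$, and lies at $L^2$-distance $\|X_1'-b_1\|_2$ from $n^{-1/2}\sum_{j=1}^nb_j$. As $n\to\infty$, only pairings contribute to the moments of the latter. Lemma 5 and lower semicontinuity give
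$$\tau\big(X_1'^{\,2m}\big)\le(2m-1)!!\,\|X_1'\|_2^{2m}.\tag{6}$$
The mixed moments of $X'$ and $X''$ are $O(H)$-invariant multilinear forms, so they are given by a Wick formula. Lemma 5 bounds its coefficients exponentially. Moreover $[X_i',X_j'']$ belongs to both $\mathcal I$ and $\mathcal I^\perp$, so it vanishes.

If $\mathcal I\neq0$ and $\Delta\ge\delta>0$ on $\mathcal I$, then $X_1'\ne0$ and
$$\delta\|X_1'\|_2^2\le\|[X_0',X_1']\|_2^2\le4\|X_1'\|_2^4.$$
There are consequently at most $4\sigma^2/\delta$ mutually orthogonal such ideals. So $\mathcal L$ is the sum of $\ker\Delta|_{\mathcal L}$ and of countably many minimal ideals, on each of which $\Delta$ is a positive constant. By (6), the corresponding decomposition of $X_i$ converges in every $L^p$.

Let $\mathcal I$ be one of these minimal ideals, with constant $\kappa$. Consider a word in which the index $0$ occurs exactly twice, once as $X_0'$ and once as $X_0''$. Conjugate these two letters by $e^{isX_j'}$ with $j$ fresh. This fixes $X_0''$, and it preserves the trace by Lemma 9. Differentiating twice and using (5), we find that $\kappa$ times the trace is zero.

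Both ends of a contributing chord thus lie in the same component. Commutation and (4) then give the product formula.

Each component satisfies (W1) and (W2), and it satisfies (W3) by differentiating Lemma 9. The Lie polynomials in $X'$ are dense in $\mathcal I$, and $e^{iX(\xi)}$ acts on $\mathcal I$ as $e^{iX'(\xi)}$ does. So minimal ideals give simple systems. The variables of the component $\ker\Delta$ commute by (5), which gives $\mathbf w_0$. ∎

### 4.3. The adjoint algebra

Consider the elements $g\in G$ for which the index $0$ is fresh. Let $\mathcal K$ be the closed span of the $gX_0g^*$, and let $\mathcal N$ be the von Neumann algebra generated by these $\operatorname{Ad}g$ on $\mathcal K$.

By Lemma 9, $X_0$ is a cyclic trace vector for $\mathcal N$. So $\mathcal N$ is finite, $\mathcal K=L^2(\mathcal N)$, and
$$\text{an element of $\mathcal N$ that kills $X_0$ is zero.}\tag{7}$$
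For $x\in\mathcal L\cap L^{\infty-}$ with $0$ fresh, $\operatorname{ad}x$ is an element of $L^{\infty-}(\mathcal N)$. By (5), the map $x\mapsto\operatorname{ad}x$ is bounded for the $L^2$ norms.

A *filter* is a product of operators $f(\operatorname{ad}x)$, with $x\in\mathfrak g$ self-adjoint and $f\in C_c^\infty(\mathbb R)$. By Fourier inversion, a filter is an integral of conjugations, so it preserves $\mathfrak g$ and $\mathcal L\cap L^{\infty-}$.

**Lemma 11.** *Let $q$ be a filter and $a\in\mathcal M$ be self-adjoint. Put $e_j=qX_j$ for fresh $j$, and let $0,1,2$ be fresh. If the $e_j$ commute and $\langle[a,e_j],e_j\rangle>0$, then $[[e_0,e_1^*],e_2]\ne0$.*

*Proof.* Suppose that this bracket vanishes, and put $T_j=\operatorname{ad}e_j$. Let $S$ be a countably infinite set of further fresh indices. By symmetry, $T_jT_1^*q=0$ for all $j\in S$.

Let $s_S\in\mathcal N$ be the supremum of the range projections of the $T_j^*$, $j\in S$. Then $s_ST_1^*q=0$. A permutation of indices shows that $s_S$ and $s_{S\cup\{1\}}$ have the same trace, so they are equal. Hence $T_1^*q=0$, that is, $[e_1^*,e_0]=0$.

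Now $e_0$ commutes with $[e_1,e_1^*]$. So the elements $[e_j,e_j^*]$ are pairwise orthogonal, and they tend weakly to zero. But $\tau(a[e_j,e_j^*])=\langle[a,e_j],e_j\rangle$ is a positive constant. ∎

## 5. The Jordan algebra of a simple system

In this section the system is simple. We write $\{x,y,z\}=\frac12[[x,y^*],z]$.

### 5.1. Construction of an $\mathfrak{sl}_2$-triple

**Lemma 12.** *The algebra $\mathfrak g$ is dense in $\mathcal L$. It contains a self-adjoint $a$, with $R=\|\operatorname{ad}a|_{\mathcal L}\|>0$, such that $f(\operatorname{ad}a)X_0\ne0$ whenever $f\in C_c^\infty$, $f(0)=0$, $f(R)\ne0$ and the index $0$ is fresh.*

*Proof.* Let $g=e^{isX_1}$. By (5), $(i\kappa s)^{-1}[gX_jg^*,X_j]$ converges weakly to
$$a_s=\frac{g\Theta(g^*)-\Theta(g)g^*}{i\kappa s}.$$
This is a self-adjoint element of $\mathfrak g$. It is supported in $\{1\}$ and commutes with $X_1$. A Taylor expansion gives $a_s\to\kappa^{-1}\Delta X_1=X_1$ in $L^2$ as $s\to0$, which proves density.

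Fix $a=a_s\neq0$. Then $R>0$ by (5). The spectrum of $\operatorname{ad}a$ on $\mathcal L$ is symmetric, so it contains $R$.

Suppose that $q=f(\operatorname{ad}a)$ kills $X_0$. By (7), it kills every Lie polynomial that is linear in some $X_j$ with $j\ne1$. Let $w$ be a Lie polynomial, and rotate one of its indices $j\ne1$ towards a new index. The derivative of $w$ at angle zero is linear in the new variable, so $qw$ is invariant under the rotation. Repeating this gives $qw=qw'$, where $w'$ shares no index with $w$ other than $1$.

Apply Lemma 9 to $e^{ita}$, with $I$ consisting of $1$ and the indices of $w$. The automorphism commutes with $q$ and fixes $w$. It conjugates $w'$ by $e^{ita}$, because $a$ commutes with $X_1$. Hence $qw$ commutes with $a$, and $qw=0$ since $f(0)=0$. Thus $q=0$ on $\mathcal L$, contradicting $f(R)\ne0$. ∎

**Lemma 13.** *Let $E\subset\mathcal L$ be a closed subspace whose bounded elements commute. Assume that $\langle[a,x],x\rangle\ge\rho\|x\|_2^2$ on $E$, for some self-adjoint $a\in\mathcal M$ and $\rho>0$. Let $e\in\mathfrak g\cap E$ satisfy $\{e,\mathfrak g,e\}\subset E$, and put $T=\{e,e,\cdot\}$.*

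*Then the spectral measure $\nu$ of $T$ at $e$ is carried by $(0,\infty)$. For bounded Borel functions $f_i$, the elements $f_i(T)e$ lie in $\mathfrak g\cap E$, and*
$$\{f_1(T)e,f_2(T)e,f_3(T)e\}=T(f_1\bar f_2f_3)(T)e,\qquad\|f_1(T)f_2(T)e\|\le\|f_1\|_\infty\|f_2(T)e\|.\tag{8}$$

*Proof.* Put $e_k=T^ke$. Assume inductively that $e_0,\dots,e_k\in E$, and that all the brackets $[e_i,e_j^*]$ with $i+j=k$ are equal to one self-adjoint element $h_k$. Since $[e,e_k]=0$,
$$e_{k+1}=\{e_k,e,e\}=\tfrac12[h_k,e]=\{e,e_k,e\}\in E.$$
As $T=\frac12\operatorname{ad}h_0$ is a derivation, $Th_k=[e_{i+1},e_j^*]-[e_i,e_{j+1}^*]$ for $i+j=k$. Summing these equalities gives
$$(k+1)Th_k=[e_{k+1},e^*]-[e,e_{k+1}^*]=\tfrac12[h_k,h_0]=-Th_k.$$
So $Th_k=0$, which completes the induction. It also shows that $\operatorname{ad}h_k$ commutes with $T$, whence $\frac12[h_k,e_l]=e_{k+l+1}$. This is the product formula for polynomials.

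For $x=f(T)e$ with $f$ a polynomial, we have $\rho\|x\|_2^2\le\tau(a[x,x^*])$ and $\|[x,x^*]\|_2^2=2\langle\{x,x,x\},x\rangle$. Hence
$$\Big(\int|f|^2\,d\nu\Big)^2\le C\int t|f(t)|^4\,d\nu(t).$$
This extends to bounded Borel $f$, and gives $\nu(-\infty,0]=0$.

For a real polynomial $p$, the operator $Tp(T)$ acts on the cyclic space of $e$ as the bracket with the self-adjoint element $\frac12[p(T)e,e^*]$. So $e^{iTp(T)}$ preserves operator norms there. The functions $e^{itp(t)}$ are $L^2(\nu)$-dense among unimodular functions, and every function bounded by $1$ is the mean of two unimodular ones. The norm inequality follows, since balls of $\mathcal M$ are $L^2$-closed. The product formula then extends by bounded approximation. ∎

Suppose that $u\in\mathfrak g$ satisfies $\{u,u,u\}=u$, and that $(\operatorname{ad}u)^3=0$ on $\mathcal L$. Then $u$, $h=[u,u^*]$ and $u^*$ form a bounded $\mathfrak{sl}_2$-triple. We write $\mathcal L=\bigoplus_{|k|\le2}\mathcal L_k$ for the eigenspace decomposition of $\operatorname{ad}h$.

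**Proposition 14.** *There is such a $u$ for which a fresh variable has a non-zero component in $\mathcal L_2$.*

*Proof.* Take $a$ from Lemma 12, and relabel so that $0,1,2$ are fresh. Let $E(r)$ be the spectral subspace of $\operatorname{ad}a|_{\mathcal L}$ for $[rR,\infty)$. On elements of $L^{\infty-}$ we have $[E(r),E(r')]\subset E(r+r')$. Also $E(-1)=\mathcal L$, and $E(r)=0$ for $r>1$.

Hence Lemma 13 applies with $E=E(0.8)$ to every bounded $e\in E(0.9)$. Moreover $(\operatorname{ad}x)^3=0$ on $\mathcal L$ for every bounded $x\in E(0.8)$.

Let $q=f(\operatorname{ad}a)$, where $f$ is supported in $[0.9R,\infty)$ and $f(R)\neq0$. Lemmas 12 and 11 give $[[qX_1,(qX_0)^*],qX_2]\neq0$. Therefore $\operatorname{ad}(qX_2)\operatorname{ad}(qX_1)\ne0$ in $L^1(\mathcal N)$.

Approximate $X_1$ and $X_2$ in $L^2$ by elements of $\mathfrak g$ for which $0$ is fresh, and polarise. We obtain a bounded $e\in E(0.9)$ with $(\operatorname{ad}e)^2\ne0$ in $\mathcal N$. The same holds for $e'=1_{(\delta,\infty)}(T)e$ if $\delta$ is small.

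Put $u=T^{-1/2}e'$. By (8), $\{u,u,u\}=u$ and $e'\in\mathcal L_2$. The range of $(\operatorname{ad}e')^2$ lies in $\mathcal L_2$, so the projection onto $\mathcal L_2$ is non-zero in $\mathcal N$. We conclude by (7). ∎

### 5.2. The Jordan structure

We recall the classical algebra of this situation [13]. The space $\mathcal L_2\cap L^{\infty-}$ is a Jordan algebra with unit $u$ for the product $x\circ y=\{x,u,y\}$. The map $\bar x=\{u,x,u\}$ is an antilinear involutive automorphism, and
$$\{x,y,z\}=(x\circ\bar y)\circ z+(z\circ\bar y)\circ x-(x\circ z)\circ\bar y.\tag{9}$$
Write $L_xy=x\circ y$. For an idempotent $c$, the eigenvalues of $L_c$ lie in $\{0,\frac12,1\}$, and orthogonal idempotents give commuting operators.

Let $\mathcal A=\{x\in\mathfrak g\cap\mathcal L_2:\bar x=x\}$. On $\mathcal L_2$ we have $L_x=\operatorname{ad}\lambda(x)$, where $\lambda(x)=\frac12[x,u^*]$. Both $\lambda(x)^*$ and $\lambda(\bar x)$ lie in $[\mathcal L_2,u^*]$, where $\operatorname{ad}u$ is injective, and they have the same bracket with $u$. So they are equal. In particular, $\lambda(x)$ and $L_x$ are self-adjoint for $x\in\mathcal A$.

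We use two facts from [12].

- A complete order unit space that is a Jordan algebra with the same unit is a JB-algebra if $-1\le x\le1$ implies $0\le x^2\le1$. It is a JBW-algebra if it is also monotone complete with a separating family of normal states (§§3.1 and 4.1).
- Call a projection of a JBW-algebra *abelian* if its corner is associative. A projection with no non-zero abelian subprojection is the sum of two projections exchanged by a symmetry of its corner (the halving lemma, §5.2).

**Proposition 15.** *Ordered by $x\ge0\iff L_x\ge0$, the algebra $\mathcal A$ is a JBW-algebra.*

*Proof.* Let $x\in\mathcal A$. Apply Lemma 13 with $E=\mathcal L_2$, $a=h$ and $e=x+\mu u$, where $\mu>\|L_x\|$. On the closed span of the Jordan powers of $x$, we have $T=L_e^2$ and $u=T^{-1/2}e$.

By (8), the map $\varphi\mapsto\varphi(x):=\varphi(L_x)u$ is then a Jordan homomorphism from bounded real Borel functions to $\mathcal A$, and $\|\varphi(x)\|\le\|\varphi\|_\infty\|u\|$. Consequently $\|x\|\le\|u\|\|L_x\|\le2\|u\|^2\|x\|$, so the order norm $\|L_x\|$ is complete.

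Since $L_c\ge0$ for idempotents $c\in\mathcal A$, approximation by step functions shows that $\varphi(x)\ge0$ whenever $\varphi\ge0$ on the spectrum of $L_x$. Thus $-u\le x\le u$ implies $0\le x\circ x\le u$.

For a bounded increasing net, the operators $L_{x_\alpha}$ converge strongly. So $x_\alpha=L_{x_\alpha}u$ converges in $L^2$ to some $x\in\mathcal A$, and $L_x$ is the strong limit. Hence $x$ is the supremum, and vector states form a separating family of normal states. ∎

## 6. Classification of holonomy fields

**Theorem 16.** *Every field without drift is an at most countable pointwise product $\Phi=\prod_j\Phi^{(j)}$. Each factor is a Yang–Mills field or a master field, and the variances satisfy $\sum_j\sigma_j^2<\infty$. Conversely, every such product converges to a field, and it is a pointwise limit of Yang–Mills fields.*

In Sections 6.1 and 6.2 the weight system is simple. Choose a maximal orthogonal family $(c_i)$ of non-zero abelian projections of $\mathcal A$. Orthogonal projections of $\mathcal A$ are orthogonal in $L^2$, so the family is countable. Put $r=u-\sum c_i$. The two cases are $r\ne0$ and $r=0$.

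### 6.1. Simple systems, the free case

Assume that $r\ne0$. Halving repeatedly, we write $r=\sum_{i\le2^k}c_{k,i}$ for each $k$. Let $I$ be a countable set supporting $u$, all these projections and the symmetries used.

**Lemma 17.** *Let $v,v',v''\in L^{\infty-}$ be supported outside $I$, and put $Q(z)=\|vzv'zv''\|_2^2$. Then $\sum_iQ(c_{k,i})\le(3/4)^kQ(r)$.*

*Proof.* Consider one halving $c=c'+c''$, with symmetry $s$. The span $\mathcal S$ of $c',c'',s$ is the Jordan algebra of complex symmetric $2\times2$ matrices, with $c'=E_{11}$ and $c''=E_{22}$.

For real $x\in\mathcal S$, conjugation by $e^{i\lambda(x)}\in G$ acts on $\mathcal S$ as $z\mapsto e^{ix/2}ze^{ix/2}$. These maps generate the natural action of $U(2)$ on $\mathcal S=S^2\mathbb C^2$. By Lemma 9, this action preserves the positive semidefinite form on $\mathcal S\otimes\mathcal S$ induced by $z_1\otimes z_2\mapsto vz_1v'z_2v''$.

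The representation $\mathcal S\otimes\mathcal S$ is multiplicity free. Its irreducible summands are therefore orthogonal for the form. On the summand $S^4\mathbb C^2$, the form is $\alpha\ge0$ times the standard one.

The tensors $c'\otimes c'$ and $c''\otimes c''$ are unit vectors of $S^4\mathbb C^2$, so $Q(c')=Q(c'')=\alpha$. The projection of $c\otimes c$ onto $S^4\mathbb C^2$ has squared norm $1+1+4/6=8/3$. Hence $Q(c')+Q(c'')\le\frac34Q(c)$, and we iterate. ∎

**Proposition 18.** *Let $A,B,C$ be distinct variables $X_i$, and let $y_1,\dots,y_4$ be polynomials in the other variables. Then*
$$\tau\big(A\,y_1\,B\,y_2\,[C,A]\,y_3\,[C,B]\,y_4\big)=0.\tag{10}$$

*Proof.* Let $F$ be the set of indices of $A$, $B$ and the $y_i$. We may assume that $F\cap I=\emptyset$. For self-adjoint $z\in\mathcal L$ supported outside $F$, let $\psi(z)$ be the left side of (10) with $z$ in place of $C$.

By (4), $\psi$ is an $L^2$-bounded quadratic form. By Lemma 9, it is invariant under the conjugations and orthogonal maps of the system indexed by $\Lambda\setminus F$. That system is simple, so $\psi(z)=\gamma\|z\|_2^2$ for a constant $\gamma$. We must show that $\gamma=0$.

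Consider an expression $\phi(\alpha,\alpha')=\tau(\alpha Y\alpha'Y')$, where $A$ is fresh for $Y$ and $Y'$. Lemma 9 gives $\phi([x,A],A)+\phi(A,[x,A])=0$ for every $x\in\mathfrak g$ for which $A$ is fresh. Let $c=c_{k,i}$, and apply this relation to $\phi(\cdot,[c,\cdot])$ and to $\phi(\cdot,[c^*,\cdot])$. With the Jacobi identity, we get
$$\phi\big(A,[[c,c^*],A]\big)=\phi\big([c,A],[c^*,A]\big)-\phi\big([c^*,A],[c,A]\big).$$

Use this identity in $\psi([c,c^*])$, first for $A$ and then for $B$. In each resulting term, the first and third positions carry one $c$ and one $c^*$, and so do the second and fourth. After expansion and cyclic rotation, we obtain $64$ terms of the form
$$\pm\,\tau(c\,v_1\,c\,v_2\,c^*v_3\,c^*v_4),$$
where the $v_l$ are polynomials supported in $F$ and independent of $c$. Each term has modulus at most $\|cv_1cv_2\|_2\,\|v_4^*cv_3^*c\|_2$.

On the other hand, $\psi([c,c^*])=2\gamma\|c\|_2^2$. Summing over $i$, the Cauchy–Schwarz inequality and Lemma 17 give $2|\gamma|\,\|r\|_2^2=O((3/4)^k)$. Hence $\gamma=0$. ∎

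**Proposition 19.** *The number $k=2\sigma^2/\kappa$ is an integer, and $\mathbf w$ is the $*$-product of $k$ semicircular systems of variance $\kappa/2$.*

The systems obtained here are the chromatic weight systems of [6, 16].

*Proof.* We use Jacobi diagrams, which are graphs with trivalent vertices and with legs on the circle. By [2, Theorem 6], $\mathbf w$ extends to them so as to satisfy the STU relation. This relation says that a vertex adjacent to the circle equals the commutator of its other two edges, attached directly to the circle. In these terms, (10) kills every diagram made of chords and one four-legged tree whose two pairs of sibling legs alternate around the circle.

We claim that (10) and $\Delta X_i=\kappa X_i$ force each $\mathbf w(\pi)$ to be a universal polynomial in $\sigma^2$ and $\kappa$.

A chord diagram is a forest. Exchanging adjacent legs of two different trees changes a forest by a forest with fewer trees. Once the trees occupy disjoint arcs, the value is the product of their values. So it suffices to evaluate a single tree.

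Suppose that the tree has four legs $a,b,c,d$, in this cyclic order, such that the path from $a$ to $c$ is disjoint from the path from $b$ to $d$. Choose them so that the bridge between the two paths is as short as possible. If the bridge had an interior vertex, a leg $x$ would hang from it. Replacing by $x$ whichever of $b,d$ lies on the same side of $a,c$ would then shorten the bridge. So the bridge is a single edge. Resolve all other vertices by STU, starting from the four legs and moving inwards. Every resulting term vanishes by (10).

If there are no such four legs, then two legs sharing a vertex are neighbours on the circle. After resolving the rest of the tree, this vertex reads $\pm A[X_j,A]$. Under the trace it can be replaced by $\pm(\Theta-\sigma^2)X_j=\mp\frac\kappa2X_j$. By induction, such a tree with $n$ legs has value $\pm(\kappa/2)^{n-2}\sigma^2$, with a universal sign. This proves the claim.

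For a positive integer $k$, consider the $*$-product of $k$ semicircular systems of variance $\kappa/2$. It has $\sigma^2=k\kappa/2$ and $\Delta=\kappa\sum_{i\le k}(1-\tau_i)$, where $\tau_i$ traces out the $i$-th tensor factor. It satisfies (10), because the commutators force the crossing chords $A$ and $B$ into the same factor. So the claim applies to it.

In this model, the element
$$Y_n=(\Delta-\kappa)(\Delta-2\kappa)\cdots(\Delta-(n-1)\kappa)(X_1\cdots X_n)$$
retains only the terms in which the $n$ variables lie in distinct factors. Therefore
$$\|Y_n\|_2^2=\big((n-1)!\,\kappa^{n-1}\big)^2(\kappa/2)^n\,k(k-1)\cdots(k-n+1).$$
By (5), the left side is a linear combination of values of the weight system, hence a polynomial in $k$ for fixed $\kappa$. The formula thus holds for our system as well, with $k=2\sigma^2/\kappa$. Non-negativity for every $n$ forces $k$ to be an integer, and the claim then identifies $\mathbf w$. ∎

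### 6.2. Simple systems, the matricial case

Assume now that $u=\sum c_i$. Let $\mathrm{St}_m$ be the standard polynomial, the alternating sum of all products of $m$ variables. By the Amitsur–Levitzki theorem, $\mathrm{St}_{2n}$ vanishes on $n\times n$ matrices over a commutative ring. It does not vanish on larger complex matrix algebras.

**Lemma 20.** *For some $d$, we have $\mathrm{St}_{2d^2}(\operatorname{Ad}g_1,\dots,\operatorname{Ad}g_{2d^2})=0$ on $\mathcal L$ for all $g_i\in G$.*

*Proof.* The commuting operators $L_{c_i}$ sum to $1$. They give the Peirce decomposition $\mathcal L_2=\bigoplus_{i\le j}\mathcal L_{ij}$, where $L_{c_i}=1$ on $\mathcal L_{ii}$ and $L_{c_i}=L_{c_j}=\frac12$ on $\mathcal L_{ij}$ for $i<j$. The projections $P_{ij}$ are filters, and $\mathcal L_{ij}\circ\mathcal L_{ij}\subset\mathcal L_{ii}+\mathcal L_{jj}$. We take $0,1,2$ to be fresh.

Suppose that $P_{ii}X_0=0$ for all $i$. By Proposition 14, the elements $e_n=P_{ij}X_n$ are then non-zero for some $i<j$. The products $e_0\circ\bar e_1$ and $e_0\circ e_2$ lie in $\mathcal K$ and in $\mathcal L_{ii}+\mathcal L_{jj}$, so they vanish by (7). So does $e_2\circ\bar e_1$, by symmetry. Then $\{e_0,e_1,e_2\}=0$ by (9), which contradicts Lemma 11 with $a=h$.

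Hence some $p=P_{ii}$ is non-zero in $\mathcal N$. We show that $p\mathcal Np$ is commutative.

The element $c=c_i$ satisfies $\{c,c,c\}=c$ and $(\operatorname{ad}c)^3=0$, so it defines its own grading. The top piece is $\{c,\mathcal L_2,c\}=\mathcal L_{ii}$, and $\{x,c,y\}=x\circ y$ there. The algebra $\mathcal N$ is generated by operators $\operatorname{ad}x$ with $x\in\mathfrak g$. By the Poincaré–Birkhoff–Witt theorem, $p\mathcal Np$ is generated by those with $x$ of degree zero.

For such an $x$, put $y=[x,c]$ and $x'=x-\frac12[y,c^*]$. Then $x'$ has degree zero and commutes with $c$, hence also with $c^*$. So $\operatorname{ad}x'$ is a bounded derivation of the commutative associative algebra $\mathfrak g\cap\mathcal L_{ii}$. It kills the idempotents, which span a dense subspace, so it is zero there. Thus $\operatorname{ad}x=L_y$ on $\mathcal L_{ii}$, and these operators commute.

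The finite algebra $\mathcal N$ therefore has a type $\mathrm I_d$ part, with central projection $z$ such that $zp\neq0$. Consider the map $x\mapsto z\operatorname{ad}x$ on the self-adjoint elements of $\mathcal L$ for which $0$ is fresh. Its kernel is invariant under conjugations and orthogonal maps, and it does not contain $h$. By simplicity, the map is injective.

This map turns $\operatorname{Ad}g$ into conjugation by a $d\times d$ matrix over a commutative algebra. Such a conjugation is a matrix of size $d^2$, and the Amitsur–Levitzki theorem applies. ∎

For the rest of this subsection, $\mathcal M$ denotes the algebra generated by the $X_i$ with $i\in\mathbb N$. It has separable predual. By (4), its permutation-invariant elements are scalars.

**Lemma 21.** *We have $\mathcal M\cong L^\infty(\Omega)\otimes M_N(\mathbb C)$ for some $N$.*

*Proof.* Disintegrate $\mathcal M$ into finite factors $\mathcal M_\omega$, and define $G_\omega$ and $\mathcal L_\omega$ from the $X_i(\omega)$. For almost every $\omega$, bounded elements are dense in $\mathcal L_\omega$, and the identity of Lemma 20 holds. Moreover, along a fixed subsequence,
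$$\frac1n\sum_{i=1}^nX_i^2\to\sigma^2,\qquad\frac1n\sum_{i=1}^n[X_i,[X_i,X_j]]\to\kappa X_j\qquad\text{in }L^2(\mathcal M_\omega).\tag{11}$$
Indeed, these properties follow from countably many identities and limits in $L^2(\mathcal M)$. For (11), we use that the means of an exchangeable sequence converge in norm to its weak limit. By (11), the trace vanishes on $\mathcal L_\omega$.

Suppose that $\mathcal L_\omega=\mathcal I_1\oplus\dots\oplus\mathcal I_m$ is an orthogonal sum of non-zero closed subspaces, stable under the adjoint and $G_\omega$. Take self-adjoint $x\in\mathcal I_k$ and $y\in\mathcal I_l$ with $k\ne l$, and put $y_s=e^{isx}ye^{-isx}$. For bounded $w\in\mathcal L_\omega$,
$$\tfrac{d}{ds}\tau(y_sw)=i\,\tau([w,x]\,y_s)=0.$$
So $y_s=y$. The $\mathcal I_k$ thus generate commuting subfactors, whose tensor product is $\mathcal M_\omega$. The component $X_i^k$ of $X_i$ is its conditional expectation onto the $k$-th subfactor.

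Apply these expectations to (11). After a further extraction, $\frac1n\sum_i(X_i^k)^2$ tends to a scalar $\sigma_k^2$, with $\sum_k\sigma_k^2=\sigma^2$. For a non-zero $x=X_j^k$, we also get
$$\kappa\|x\|_2^2=\lim\frac1n\sum_i\|[X_i^k,x]\|_2^2\le4\sigma_k^2\|x\|_2^2.$$
Hence $m\le4\sigma^2/\kappa$, and $\mathcal L_\omega$ is a finite sum of irreducible representations of $G_\omega$. By Lemma 20 and the bicommutant theorem, each has dimension at most $d^2$.

So $\mathcal L_\omega$ is finite-dimensional and consists of bounded operators. Its skew-adjoint part is a Lie algebra with an invariant scalar product, and it is perfect by (11). It is therefore compact and semisimple. A factor generated by a representation of a compact group is a matrix algebra, so $\mathcal M$ is of type I.

Finally, the projections onto the homogeneous parts of $\mathcal M$ are permutation invariant. Only one of them can be non-zero. ∎

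**Proposition 22.** *We have $\mathbf w=\mathbf w_{\mathfrak k}$ for a Lie algebra $\mathfrak k\subset\mathfrak u(N)$ acting irreducibly, with an invariant scalar product.*

*Proof.* View the $X_i$ as random Hermitian matrices, and conjugate all of them by one independent Haar unitary. Traces of words separate unitary orbits [17], so their joint law determines the law of this sequence. These traces are centre-valued traces in $\mathcal M$. The law of the sequence is therefore unchanged by every trace-preserving automorphism.

In particular, the sequence is rotation invariant. By the theorems of de Finetti and Freedman [14], applied to its linear functionals, it is a mixture of independent centred Gaussian sequences. Their covariance is $\Sigma=\lim\frac1n\sum_iX_i\otimes X_i$. The conjugacy class of $\Sigma$ is a permutation-invariant function on $\Omega$, so it is constant. Thus $\mathbf w$ is the system of Gaussian matrices with one fixed covariance.

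By Lemma 9, we may conjugate the variables of even index by $e^{isX_1}$. The empirical covariances along even and odd indices must still agree, so $e^{isX_1}$ preserves $\Sigma$ almost surely. Consequently $\Sigma$ is invariant under $e^{ix}$ for every $x$ in its support $\mathfrak p$.

It follows that $\mathfrak k=i\mathfrak p$ is a Lie algebra, and that $\Sigma$ defines an invariant scalar product on it. It acts irreducibly because the $X_i(\omega)$ generate $M_N(\mathbb C)$. ∎

### 6.3. Conclusion

*Proof of Theorems 16, 1 and 3.* By Propositions 10, 19 and 22, every positive weight system is an at most countable $*$-product of semicircular systems and systems $\mathbf w_{\mathfrak k}$, with summable variances. Proposition 8 turns this into the product formula for fields.

A semicircular system is the limit of the systems $\mathbf w_{\mathfrak u(N)}$ of the same variance. A finite $*$-product of systems $\mathbf w_{\mathfrak k}$ is again of this form, by taking the outer tensor product. A diagonal argument now gives Theorem 3, and Proposition 8 gives the approximation by Yang–Mills fields.

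For the converse, (3) gives $|1-\Phi^{(j)}_t(v)|\le\exp(4^\ell\sigma_j^2|t|)-1$. So the product converges, and (H1)–(H3) pass to the limit. The same expansion gives $\Phi_t^{(j)}(U^2)=1-2\sigma_j^2t+O(\sigma_j^4t^2)$. In the product field we therefore have
$$\|U-1\|_4^4=6-8\operatorname{Re}\tau(U)+2\operatorname{Re}\tau(U^2)=O(t^2),$$
which is (H4). ∎

The following corollary contains Theorem 2.

**Corollary 23.** *Let $U$ have area $t$ in a field without drift and of variance $\sigma^2>0$.*

1. *If the spectrum of $U$ is not the whole circle, the field is a product of master fields.*
2. *If $\sigma^2t<4$, the Lebesgue measure of the spectrum of $U$ is at least its value for the master field of variance $\sigma^2$. Equality holds only for that field.*

*Proof.* Discard the factors of variance zero in Theorem 16. The law of $U$ is the convolution, on the circle, of the laws given by the factors. A Yang–Mills factor gives full support, because the heat kernel has full support on a non-trivial connected group. This proves (1).

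For $s\le4$, free unitary Brownian motion at time $s$ has as its spectrum an arc of half-length
$$\alpha(s)=\tfrac12\sqrt{s(4-s)}+\arccos(1-s/2),$$
by [3, Proposition 10]. Since $\alpha(0)=0$ and $\alpha'(s)=\frac12\sqrt{(4-s)/s}$, the function $\alpha$ is strictly concave, hence strictly subadditive.

For a product of master fields, the spectrum of $U$ has measure at least $\min\big(2\pi,\,2\sum_j\alpha(\sigma_j^2t)\big)$. This exceeds $2\alpha(\sigma^2t)$ unless there is exactly one factor. ∎

The results make no claim about fields with jumps or about non-tracial states. A field on the dual unitary group, as in [9, 10], gives unitaries in $M_n(\mathcal B)$ for a coefficient algebra $\mathcal B$. When $\mathcal B$ is tracial and (H1)–(H4) hold, Theorem 16 describes all Wilson loops of the field, whatever independence was used to build it. It does not describe the mixed moments of the individual matrix entries.
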